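# A Short Proof that Minimizing Robust Baseline Regret is NP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

A natural way to improve a policy with an inexact model is to maximize the worst-case gain over that policy, evaluating both under the same unknown dynamics. Petrik, Chow, and Ghavamzadeh introduced this formulation, and their main theorem states that it is NP-hard, as is its inner minimization. In this paper, we give a simpler proof. A single MDP, with one state for each vertex and edge of a graph and three further states, settles both problems through two elementary inequalities. The argument works directly with $\ell_1$ uncertainty sets and randomized policies, for every fixed rational discount factor and arbitrarily small model error. It also shows that the best guaranteed gain cannot be efficiently approximated within any factor unless P = NP.

## 1 Introduction

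A decision maker who already has a working policy needs evidence before replacing it. When the evidence comes from a model fitted to data, the comparison should hold for all the dynamics that the data leave plausible. Petrik, Chow, and Ghavamzadeh [9] formalized this requirement as *robust baseline regret minimization* in Markov decision processes (MDPs). The agent proposes a policy, nature picks transition probabilities from $\ell_1$ balls around the fitted model, and the agent receives the difference between its return and that of the baseline.

Ordinary robust MDPs with such uncertainty sets can be solved by dynamic programming [6, 8]. The main theorem of [9, Section 3.3] says that subtracting the baseline's return makes the problem NP-hard, even when the proposed policy is fixed. Its proof encodes satisfiability in two coupled MDPs. One checks the clauses, and the other checks that the copies of each variable agree. Engelen, Junges, Pérez, and Suilen [3] observe that this argument is carried out only under a restriction on the policies. They give an unconditional proof for the comparison of two policies, again with a clause check and a consistency check. Song and Marrero [11] use Max-Cut for a related verification problem. The earlier argument closest in spirit to ours is that of Bellemare et al. [2, Appendix G], who reduce set cover to maximizing a signed combination of state values in an ordinary MDP.

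Our contribution is a proof of the theorem of [9] that needs no copies of variables and no consistency check. The idea is to let the $\ell_1$ budget express the combinatorial constraint. The baseline moves to a random vertex of a graph, and a competing policy moves to a random edge. Nature helps the baseline by making vertices valuable. Its budget lets it disconnect each edge from one endpoint, but not from both. Hence the sets of vertices that it can make valuable without helping the competitor are exactly the independent sets.

Section 2 fixes the notation. Section 3 states the theorem, describes the reduction, and draws a consequence for approximate algorithms. Section 4 compares the argument with earlier ones. The proofs are in the appendices. Apart from basic facts about Bellman equations, they use only the NP-completeness of Independent Set.

## 2 Preliminaries

We use the model of [9]. There are finite sets $\mathcal X$ of states and $\mathcal A$ of actions, a known reward function $r$, an initial distribution $p_0$, and a discount factor $\gamma\in(0,1]$. The set of stationary randomized policies is $\Pi_R$. Nominal transition probabilities $\widehat P$ and an error function $e$ determine the *uncertainty set*

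$$
\Xi=\Big\{\xi:\mathcal X\times\mathcal A\to\Delta^{\mathcal X}\ :\ \|\xi(\cdot|x,a)-\widehat P(\cdot|x,a)\|_1\le e(x,a)\ \text{ for all }x,a\Big\},
$$

where $\Delta^{\mathcal X}$ is the set of distributions on $\mathcal X$. Nature may move probability to any state, including one outside the support of $\widehat P(\cdot|x,a)$. Recall that two distributions at $\ell_1$ distance at most $2\varepsilon$ differ by at most $\varepsilon$ on every set.

For $\pi\in\Pi_R$ and $\xi\in\Xi$, the *Bellman operator* is the monotone map

$$
(T_\pi^\xi v)(x)=\sum_a\pi(a|x)\Big(r(x,a)+\gamma\sum_y\xi(y|x,a)\,v(y)\Big).
$$

The *value function* is $v_\pi^\xi=\lim_{t\to\infty}(T_\pi^\xi)^t\,0$, which is a fixed point of $T_\pi^\xi$. The *return* is $\rho(\pi,\xi)=p_0^\top v_\pi^\xi$. In our instances the limit exists also for $\gamma=1$. All input numbers are rational.

A set of vertices of a simple graph $G=(V,E)$ is *independent* if no edge has both endpoints in it. We write $\alpha$ for the largest size of such a set. Given $G$ and an integer $1\le k\le|V|$, it is NP-complete to decide whether $\alpha\ge k$ [4, 7].

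## 3 Hardness of Robust Policy Improvement

In this section, we state the two optimization problems and the main result, and then build the instances on which both problems are hard.

**Definition 1** (Robust policy improvement [9]). Let $\pi_B$ be a deterministic baseline policy. The *guaranteed improvement* of a given policy $\pi\in\Pi_R$ is

$$
\zeta(\pi)=\min_{\xi\in\Xi}\big(\rho(\pi,\xi)-\rho(\pi_B,\xi)\big),\tag{1}
$$

and the *robust policy improvement problem* is

$$
\zeta^\star=\max_{\pi\in\Pi_R}\zeta(\pi).\tag{2}
$$

We always have $\zeta^\star\ge\zeta(\pi_B)=0$.

### 3.1 Computational Complexity

The first sentence below is the theorem of [9]. The rest comes from the same proof.

**Theorem 2.** *Problems (1) and (2) are both NP-hard. This is true whether one asks for the optimal value or for an optimizer. It remains true for any fixed rationals $\gamma\in(0,1]$ and $\varepsilon\in(0,\frac12]$, on instances with two actions, rewards in $\{0,1\}$, and errors in $\{0,2\varepsilon\}$.*

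Appendix A proves the theorem using the following construction.

### 3.2 The Reduction

Given $G=(V,E)$ and $k$, put $\beta=\gamma\varepsilon$ and $N=|V|+|E|+k$. The states are the vertices $i\in V$, the edges $ij\in E$, an initial state $s$, a goal $g$, and a sink $z$. The reward is $1$ at $g$ and $0$ elsewhere. There are two actions, $a_0$ and $a_1$. The table gives $\widehat P$ and $e$, with all remaining probability going to $z$.

| State and action | Nominal transition probabilities | Error |
|---|---|---|
| $(s,a_0)$ | $\beta/N$ to each vertex | $0$ |
| $(s,a_1)$ | $1/N$ to each edge, and $\beta^2(k-\frac12)/N$ to $g$ | $0$ |
| $(i,a_0)$ for $i\in V$ | $1$ to $z$ | $2\varepsilon$ |
| $(ij,a_0)$ for $ij\in E$ | $\varepsilon$ to $i$, and $\varepsilon$ to $j$ | $2\varepsilon$ |
| every other pair | $1$ to $z$ | $0$ |

The baseline $\pi_B$ takes $a_0$ everywhere. The fixed policy for problem (1), denoted by $\pi_A$, takes $a_1$ at $s$ and $a_0$ elsewhere. The instance can be written down in polynomial time.

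**Example 3.** Let $G$ be a single edge, with $k=2$, $\gamma=1$, and $\varepsilon=\frac12$. Nature can raise the value of a vertex to $\frac12$ by diverting probability from $z$ to $g$. If it raises one vertex and disconnects the edge from that vertex, then $\pi_B$ earns $2/40$ and $\pi_A$ earns $3/40$. If it raises both, then $\pi_B$ earns $4/40$. However, the edge now has value at least $\frac14$, so $\pi_A$ earns at least $5/40$. Nature gains nothing from the second, adjacent vertex.

### 3.3 Approximate Algorithms

Approximate algorithms with better guarantees are proposed as future work in [9]. The same instances rule out multiplicative guarantees.

**Corollary 4.** *Unless P = NP, no polynomial-time algorithm always returns a policy $\pi$ with $\zeta(\pi)\ge0$, and with $\zeta(\pi)>0$ whenever $\zeta^\star>0$. In particular, none guarantees a positive fraction of $\zeta^\star$, even a fraction that depends on the instance.*

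The proof is in Appendix B.

## 4 Earlier Hardness Proofs

In this section, we describe which steps of the earlier proofs have been removed.

### 4.1 Reductions from Satisfiability

The proof in [9, Appendix D] has four steps. It builds a clause-checking MDP with two states per literal occurrence, and then a consistency-checking MDP on the same states. It analyzes deterministic choices of nature and sketches an extension to randomized ones. Finally, it builds a third MDP, with penalties that force the agent's choice, to pass from (1) to (2). The optimal policy there is the same for every formula, so that step concerns only the optimal value. The proof for policy comparison in [3] keeps the two bits per literal occurrence and both checks.

Here the graph itself serves as the MDP. One inequality covers every choice of nature, so there is no passage from deterministic to randomized choices. The same instance serves for (1) and (2), and the optimal action at $s$ reveals the answer.

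Both earlier reductions also confine nature to two designated successors at each uncertain state. With three or more states, such a set is not an $\ell_1$ ball, and a further argument is needed to reach the model of Section 2. Our proof uses the full balls from the start.

### 4.2 Reductions for Related Objectives

The Max-Cut reduction of [11] concerns a fixed policy under interval uncertainty, with loss measured against the optimal policy of each model. The synthesis results of [3] use that benchmark too. They include stronger lower bounds for other uncertainty sets, which we do not reprove. The set cover reduction of [2] involves neither uncertainty nor a baseline. These results do not directly give the hardness of (2) over $\ell_1$ balls.

Two steps of our proof are standard. Removing one endpoint of each edge to leave an independent set is the familiar deletion argument [1, Chapter 3]. Comparing two policies through one application of a Bellman operator is the usual policy improvement argument [5, 10].

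## 5 Conclusion

We proved the NP-hardness of robust baseline regret minimization, and of its inner problem, by one reduction from Independent Set. The difficulty is already present in deciding whether to leave the baseline at a single state. Questions that this argument does not address include **1)** the exact complexity of (2) over $\ell_1$ balls, and **2)** the best additive guarantee achievable in polynomial time.

## References

[1] N. Alon and J. H. Spencer. *The Probabilistic Method*. Wiley, 4th edition, 2016.

[2] M. G. Bellemare, W. Dabney, R. Dadashi, A. Ali Taiga, P. S. Castro, N. Le Roux, D. Schuurmans, T. Lattimore, and C. Lyle. A geometric perspective on optimal representations for reinforcement learning. *NeurIPS*, 2019. arXiv:1901.11530.

[3] K. Engelen, S. Junges, G. A. Pérez, and M. Suilen. Adaptive policy portfolios for robust Markov decision processes. arXiv:2608.17929, 2026.

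[4] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[5] R. A. Howard. *Dynamic Programming and Markov Processes*. MIT Press, 1960.

[6] G. N. Iyengar. Robust dynamic programming. *Mathematics of Operations Research*, 30(2):257–280, 2005.

[7] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum, 1972.

[8] A. Nilim and L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Operations Research*, 53(5):780–798, 2005.

[9] M. Petrik, Y. Chow, and M. Ghavamzadeh. Safe policy improvement by minimizing robust baseline regret. arXiv:1607.03842, 2016. Conference version in *NIPS*, 2016.

[10] M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

[11] Z. H. Song and W. Marrero. Flexible near-optimal policies under model uncertainty. arXiv:2611.38300, 2026.

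## Appendix A. Proof of Theorem 2

Consider the instance of Section 3.2. The goal leads to the absorbing sink, so the reward is collected at most once. Thus every value function satisfies $0\le v\le1$, with $v(g)=1$ and $v(z)=0$.[^1] Set

$$
c=\gamma\beta^2/N,\qquad \delta=c\,\big(k-\tfrac12-\alpha\big).
$$

We first bound the guaranteed improvement from above and from below.

**Lemma 5.** *Every $\pi\in\Pi_R$ satisfies $\zeta(\pi)\le\pi(a_1|s)\,\delta$.*

*Proof.* Let $I$ be an independent set of size $\alpha$. Obtain $\xi$ from $\widehat P$ by two changes to action $a_0$:

- At each vertex in $I$, move probability $\varepsilon$ from $z$ to $g$.
- At each edge with an endpoint in $I$, move probability $\varepsilon$ from that endpoint to $z$.

No edge has two endpoints in $I$, so $\xi\in\Xi$.

Under $\xi$ and any policy, the vertices outside $I$ have value $0$, and therefore so do all the edges. The vertices in $I$ have value at most $\beta$, with equality for $\pi_B$. Writing $\lambda=\pi(a_1|s)$, we get

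$$
\rho(\pi_B,\xi)=c\,\alpha,\qquad \rho(\pi,\xi)\le\lambda\,c\,(k-\tfrac12)+(1-\lambda)\,c\,\alpha .
$$

Subtracting gives the claim. ∎

**Lemma 6.** *If $\delta>0$, then $\zeta(\pi_A)\ge\delta$.*

*Proof.* Fix any $\xi\in\Xi$, and write $v=v_{\pi_A}^\xi$ and $T=T_{\pi_B}^\xi$. Under $a_0$, a vertex moves to $z$ with probability at least $1-\varepsilon$, and an edge $ij$ moves into $\{i,j\}$ with probability at least $\varepsilon$. Since $0\le v\le 1$,

$$
v(i)\le\beta,\qquad v(ij)\ge\beta\min\{v(i),v(j)\}.
$$

For each edge, mark an endpoint that attains this minimum. The unmarked vertices are independent, so there are at most $\alpha$ of them. Apply the first inequality to the unmarked vertices, and charge each marked vertex to an edge that marked it. This gives

$$
\beta\sum_{i\in V}v(i)\le\beta^2\alpha+\sum_{ij\in E}v(ij).
$$

By the first two rows of the table,

$$
v(s)-(Tv)(s)=\frac{\gamma}{N}\Big(\beta^2(k-\tfrac12)+\sum_{ij\in E}v(ij)-\beta\sum_{i\in V}v(i)\Big)\ge\delta .
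$$

At every other state the two policies agree, so $Tv$ and $v$ agree there. Hence $Tv\le v$. Since $v\ge0$, monotonicity gives $T^t0\le T^tv\le Tv$ for all $t\ge1$. Letting $t\to\infty$ at state $s$, we obtain

$$
\rho(\pi_B,\xi)\le(Tv)(s)\le\rho(\pi_A,\xi)-\delta. \qquad ∎
$$

*Proof of Theorem 2.* There are two cases.

- If $\alpha\ge k$, then $\delta\le-c/2$. By Lemma 5 and $\zeta(\pi_B)=0$, we have $\zeta(\pi_A)\le-c/2$ and $\zeta^\star=0$, and every optimal policy has $\pi(a_1|s)=0$.
- If $\alpha<k$, then $\delta\ge c/2$. By Lemmas 5 and 6, we have $\zeta(\pi_A)=\zeta^\star=\delta$, and every optimal policy has $\pi(a_1|s)=1$.

Thus the value of (1) for $\pi_A$, the value of (2), and any optimizer of (2) each decide whether $\alpha\ge k$. So does a minimizer $\xi$ of (1) for $\pi_A$, or even a rational $\xi\in\Xi$ whose objective exceeds the minimum by less than $c/2$. Indeed, it suffices to solve the two linear Bellman systems and read off the sign of $\rho(\pi_A,\xi)-\rho(\pi_B,\xi)$. ∎

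## Appendix B. Proof of Corollary 4

Run such an algorithm on the instance of Section 3.2, and let $\pi$ be its output. If $\alpha\ge k$, then $\delta<0$, so $\zeta(\pi)\ge0$ and Lemma 5 force $\pi(a_1|s)=0$. If $\alpha<k$, then $\zeta^\star>0$, so $\zeta(\pi)>0$ and Lemma 5 force $\pi(a_1|s)>0$. The output therefore decides Independent Set. ∎

[^1]: The case $\gamma=1$ causes no difficulty. For every $\pi$ and $\xi$, each state reaches $z$ within two steps with probability at least $\min\{1/N,\varepsilon/2\}$. The Bellman system with $v(z)=0$ therefore has a unique solution, which is continuous in $(\pi,\xi)$. By compactness, the optima in (1) and (2) are attained.
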